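# Beyond n-SII: Sharp Limits of Any-Order Additive Shapley Interactions for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

TreeSHAP-IQ computes the Shapley interaction index (SII) of a tree ensemble up to any order $k$ and aggregates the scores into an additive explanation, n-SII. We determine how far this explanation can be improved by raising $k$ or by changing the aggregation. The answer depends on the *disagreement* $\lambda$, which adds up along a path the fractions of data that are split away from the explained point. For every $\lambda$, SII scores decay factorially with their order. Nevertheless, the worst-case distance of n-SII from the exact decomposition of the prediction is $\Theta((\lambda/\pi)^k)$, which diverges for $\lambda>\pi$. A different aggregation converges for all $\lambda$ below
$$\lambda^*=2\pi\min_{y>0}\frac{\sqrt{e^y-1}}{y}\approx 7.808,$$
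and we find the optimal geometric rate. Above $\lambda^*$, no aggregation converges: for every $k$, there is an ensemble of depth $O(k)$ whose SII scores vanish up to order $k$, while its main effects sum to at least a positive constant.

## 1 Introduction

A prediction of a tree ensemble has an exact decomposition into main effects and interactions, its Möbius transform. This decomposition is usually too large to display. TreeSHAP-IQ (Muschalik et al. 2024) therefore computes SII scores up to a maximum order and converts them into additive n-SII scores (Bordt and von Luxburg 2023). Order one gives the Shapley value (SV), and full order gives the exact decomposition. Muschalik et al. suggest choosing the maximum order by observing where the interactions die out, assuming that they do.

In this work, we ask which order suffices for a given accuracy, regardless of the size of the ensemble. We prove that the interactions do die out, but that this does not make the explanation accurate. There are two sharp thresholds. Beyond the first, n-SII fails. Beyond the second, every method based on SII scores fails.

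**Related Work.** TreeSHAP-IQ extends path dependent TreeSHAP (Lundberg et al. 2020) and Linear TreeSHAP (Yu et al. 2022). Later algorithms obtain the same scores faster (Wettenstein, Mitchell, and Yu 2026; Kim et al. 2026). Our results concern the exact scores and thus apply to these algorithms as well.

The SII is due to Grabisch and Roubens (1999). Its inversion by Bernoulli numbers goes back to Grabisch (1997) and Grabisch, Marichal, and Roubens (2000), and n-SII truncates this inversion. Fumagalli et al. (2024) relate the truncation to weighted least squares. Patel, Strobel, and Zick (2021) observed that pairwise SII scores can vanish for interacting features. For Fourier coefficients of decision trees, sharp bounds on the mass per order are known (Tal 2020; Sherstov, Storozhenko, and Wu 2021). We know of no earlier convergence threshold for n-SII on trees, or lower bound for its alternatives.

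Our analytic tools are classical. Bernoulli expansions of entire functions converge below exponential type $2\pi$, and can be resummed when the indicator diagram avoids $\pm2\pi\mathrm i$ (Boas and Buck 1958). We also use Pólya's integral representation, an Abel series, and the curve of Szegő (1924). The new step is to determine exactly which diagram is generated by trees.

**Contribution.**

1. *Threshold for n-SII* (Theorem 1): Its worst-case error is $\Theta((\lambda/\pi)^k)$.
2. *Lower Bound for All Aggregations* (Theorem 2): For $\lambda>\lambda^*$, no function of the SII scores up to order $k$ has error tending to zero.
3. *Optimal Aggregation* (Theorem 2): For $\lambda<\lambda^*$, we give matching upper and lower bounds on the geometric rate. This rate is always better than that of n-SII.

## 2 Local Additive Explanations for Tree Ensembles

**Notation.** Fix features $N=\{1,\dots,n\}$ and an explanation point $x$. A binary tree has leaf values $\mathcal V_v$ and edge weights $w_e\in(0,1)$, which sum to one at each decision node. Let $W_{j,v}$ be the product of the weights of the splits on feature $j$ along the path to leaf $v$. Let $\chi_{j,v}\in\{0,1\}$ indicate that $x$ satisfies all of these splits. The path dependent game is
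$$f(T)=\sum_v\mathcal V_v\prod_{j\in T}\chi_{j,v}\prod_{j\notin T}W_{j,v},\qquad T\subseteq N.$$
An ensemble is a finite sum of trees. Its *size* is the sum over its trees of $\max_v|\mathcal V_v|$. For example, a random forest with values in $[-1,1]$ has size at most one.

The exact decomposition $m$ is defined by $f(T)=\sum_{S\subseteq T}m(S)$. Its *main effects* are $m(\{j\})=f(\{j\})-f(\emptyset)$. Let $F(z)=\sum_Sm(S)\prod_{j\in S}z_j$ and $F_S(t)=(\partial_SF)(t,\dots,t)$. We call $F_\emptyset$ the *diagonal* of the ensemble, and write $s=|S|$. The SII $I(S)$ has an integral representation (Grabisch, Marichal, and Roubens 2000), which we record with two immediate identities:
$$I(S)=\int_0^1F_S(t)\,dt,\qquad m(S)=F_S(0),\qquad F_S^{(r)}=r!\sum_{U\supseteq S,\ |U|=s+r}F_U.\tag{1}$$

Let $B_r(t)$ be the Bernoulli polynomials and $B_r=B_r(0)$, so that $\varphi(u):=u/(e^u-1)=\sum_rB_ru^r/r!$.

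**Definition 1 (n-SII, Bordt and von Luxburg 2023).** For $1\le s\le k$,
$$I_k(S):=\sum_{r=0}^{k-s}B_r\sum_{U\supseteq S,\ |U|=s+r}I(U)=\sum_{r=0}^{k-s}\frac{B_r}{r!}\int_0^1F_S^{(r)}(t)\,dt.$$
For $s>k$, we set $I_k(S):=0$.

**Definition 2 (Aggregation).** An *aggregation of order $k$* is any map from $n$, $f(\emptyset)$, $f(N)$ and $(I(S))_{1\le s\le k}$ to scores $(A(S))_{S\ne\emptyset}$. Its error is
$$\operatorname{err}(A,f):=\sum_{S\neq\emptyset}|A(S)-m(S)|.$$

The map need not be linear or efficiently computable. The error bounds the deviation of the local additive model $f(\emptyset)+\sum_{\emptyset\ne S\subseteq T}A(S)$ from $f(T)$, for every $T$.

**Definition 3 (Disagreement).** Let a node $\nu$ split on feature $j$. If an ancestor of $\nu$ also splits on $j$, set $\delta_\nu:=0$. Otherwise, set
$$\delta_\nu:=\max\{1-W_{j,v}: v\text{ is a leaf below }\nu,\ \chi_{j,v}=1\}.$$
The *disagreement* of a tree is the largest sum of $\delta_\nu$ along a root-to-leaf path. For $\lambda>0$, the class $\mathcal E_\lambda$ consists of all ensembles of size at most one, with their explanation points, whose trees have disagreement at most $\lambda$.

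If no feature repeats on a path, then $\delta_\nu$ is the weight of the edge that $x$ does not take. With balanced splits, such a tree of depth $d$ has disagreement $d/2$. The class $\mathcal E_\lambda$ places no bound on the depth or on the number of features or trees.

All our examples use $x=(1,\dots,1)$, weights induced by the uniform distribution on $[0,1]^n$, and no repeated features. For them, the path dependent, interventional and observational games coincide.

## 3 Sharp Thresholds for Additive Shapley Interactions

We first describe the polynomials $F_S$ that trees can generate, and then derive both thresholds. Proofs are given in Appendix A.

### 3.1 Theoretical Foundation

**Definition 4 (Tree Diagram).** For $\tau>0$, let $\alpha(\tau):=2\tau/(e^{2\tau}-1)$ and $\beta(\tau):=\tau/\sinh\tau$, with $\alpha(0)=\beta(0)=1$. The *tree diagram* and its support function are
$$K:=\bigcup_{\tau\ge0}\{u\in\mathbb C:|u-\alpha(\tau)|\le\beta(\tau)\},\qquad H(\sigma):=\max_{u\in K}\operatorname{Re}(u\sigma).$$

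**Proposition 1.**

(a) $K$ is compact, convex and symmetric about the real axis. It has $0$ in its interior, lies in $\{|u|\le2\}$, and omits $-2$.

(b) $2\pi\mathrm i\in\lambda K$ if and only if $\lambda\ge\lambda^*$.

(c) $|1+\sigma|+|\sigma|\le e^{H(\sigma)}$ for all $\sigma\in\mathbb C$.

(d) Every $u\in K$ factors as $u=(1-\zeta)\xi$ with $|\zeta|\le1$, $|\xi|\le1$ and $|\xi e^{1-\xi}|\le1$.

Part (c) bounds the effect of one split, which yields a bound for the whole ensemble.

**Proposition 2.** For $f\in\mathcal E_\lambda$, $s\ge0$ and $t\in\mathbb C$,
$$\sum_{|S|=s}|F_S(t)|\le\frac{(2\lambda)^s}{s!}\,e^{\lambda H(t-1)}.$$
For $t\in[0,1]$, the exponential factor can be omitted. In particular, $\sum_{|S|=s}|I(S)|$ and $\sum_{|S|=s}|m(S)|$ are at most $(2\lambda)^s/s!$.

This proves the decay assumed by Muschalik et al. (2024). Part (d) gives a converse: trees can reproduce every exponential whose frequency lies inside $\lambda K$. We call an ensemble *$k$-invisible* if $f(\emptyset)=f(N)=0$ and $I(S)=0$ for all $1\le s\le k$.

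**Proposition 3.** Fix $\lambda,M>0$ and $\theta,\eta\in(0,1)$. There are $c,C>0$ such that the following holds for every $k\ge1$. Let $\mu$ be a complex measure on $\theta\lambda K$ with total variation at most $M$, and suppose that
$$G(t):=\int e^{u(t-1)}d\mu(u)\quad\text{satisfies}\quad\int_0^1G^{(s)}(t)\,dt=0\quad(1\le s\le k).$$
Then there is a $k$-invisible $f\in\mathcal E_\lambda$ of depth at most $Ck$ with $\sum_jm(\{j\})\ge c\,(|G'(0)|-\eta^k)$.

### 3.2 The Threshold for n-SII

The *parity tree* of depth $d>2\lambda$ splits on feature $j$ at level $j$. Each edge that $x$ would not take has weight $\lambda/d$. A leaf reached through $J$ such edges has value $(-1)^J$. This tree lies in $\mathcal E_\lambda$.

**Theorem 1.** Let $k\ge2$. Every $f\in\mathcal E_\lambda$ satisfies
$$\operatorname{err}(I_k,f)\le(4+e^{2\lambda})\,e^{2\pi}\,(\lambda/\pi)^k.$$
Let $p$ be the smallest even integer with $p\ge k$. The parity tree of depth $d>\max(p,2\lambda)$ satisfies
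$$\Big|\sum_j\big(I_k(\{j\})-m(\{j\})\big)\Big|\ge4\pi\Big(1-\frac{2\lambda}d\Big)^{d}\Big(\Big(1-\frac pd\Big)\frac\lambda\pi\Big)^{p+1}.\tag{2}$$
Hence $\sup_{f\in\mathcal E_\lambda}\operatorname{err}(I_k,f)=\Theta((\lambda/\pi)^k)$, with constants depending only on $\lambda$.

Thus n-SII converges uniformly if and only if $\lambda<\pi$. For $\lambda>\pi$, its main effects grow exponentially on single trees of depth $O(k)$.

### 3.3 Extending the Lower Bound to General Aggregations

Let
$$R_k(\lambda):=\inf_A\sup_{f\in\mathcal E_\lambda}\operatorname{err}(A,f),$$
where $A$ ranges over all aggregations of order $k$. Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disk, fixing $\infty$. For $\lambda<\lambda^*$, set $\rho(\lambda):=1/|\Phi(2\pi\mathrm i/\lambda)|$.

**Theorem 2.**

(a) If $\lambda>\lambda^*$, there is $c>0$ such that, for every $k$, some $k$-invisible $f\in\mathcal E_\lambda$ of depth $O(k)$ has $\sum_jm(\{j\})\ge c$. Consequently, $R_k(\lambda)\ge c$ for all $k$.

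(b) If $\lambda<\lambda^*$, then
$$\lim_{k\to\infty}R_k(\lambda)^{1/k}=\rho(\lambda)<\min(1,\lambda/\pi).$$
For every $\rho_1\in(\rho(\lambda),1)$, error $O(\rho_1^k)$ is attained by a linear, symmetric aggregation that equals the SII at order $k$, vanishes above order $k$, and satisfies
$$\sum_{S\ni j}A(S)/|S|=I(\{j\})\quad\text{for all }j.\tag{3}$$

By (3), the new scores sum to $f(N)-f(\emptyset)$, and sharing them equally among features returns the SV. They can therefore replace n-SII in force plots, waterfall charts and stacked bar plots.

**Worst-case error at maximum order $k$**

| Disagreement | n-SII | Best aggregation |
|---|---|---|
| $\lambda<\pi$ | converges at rate $\lambda/\pi$ | converges at rate $\rho(\lambda)$ |
| $\pi<\lambda<\lambda^*$ | diverges at rate $\lambda/\pi$ | converges at rate $\rho(\lambda)$ |
| $\lambda>\lambda^*$ | diverges at rate $\lambda/\pi$ | bounded away from zero |

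**Other Indices.** The obstruction is specific to the SII. The Shapley Taylor index of order $k$ (Sundararajan, Dhamdhere, and Agarwal 2020) equals $m(S)$ for $s<k$ and $k\int_0^1(1-t)^{k-1}F_S(t)\,dt$ for $s=k$. By Proposition 2, its error is at most $(1+e^{2\lambda})(2\lambda)^k/k!$. By Theorem 2, no aggregation of SII scores matches this factorial rate for any $\lambda>0$. The extension of TreeSHAP-IQ to other indices thus achieves an accuracy that no post-processing of its SII output can reach.

## 4 Examples

**Decay Does Not Certify the Maximum Order.** Let $\lambda=5$ and $k=40$. By Proposition 2, the absolute scores of order $40$ total less than $2\cdot10^{-8}$. By (2), the n-SII main effects of a sufficiently deep parity tree are nevertheless wrong by more than $10^5$ in total. More generally, for fixed $\lambda$, bound (6) below shows that the n-SII scores of orders $k/2$ to $k$ vanish faster than exponentially as $k$ grows. A plot of these scores shows decay even while the main effects diverge.

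**Large Errors Occur at Moderate Orders.** The parity tree with $d=20$ and balanced splits has diagonal $t^{20}$, and its true main effects are zero. Its n-SII main effects sum to $\sum_{r<k}B_r\binom{20}{r}$, shown here rounded.

| $k$ | 1 | 2 | 3 | 5 | 7 | 11 | 15 | 19 |
|---|---|---|---|---|---|---|---|---|
| Sum | 1 | −9 | 23 | −139 | 784 | 10,582 | 23,917 | 0 |

**One Decision Rule Can Suffice.** Keep only the path of $x$ in the parity tree, and end every other branch in a leaf of value zero. This tree has $d+1$ leaves and diagonal $(1-\lambda(1-t)/d)^d$. The proof of (2) applies with $\lambda/2$ in place of $\lambda$. For $\lambda>2\pi$, n-SII therefore diverges exponentially on trees with $O(k)$ leaves.

## 5 Limitations

Our bounds are worst-case and uniform in the depth. For a fixed ensemble, n-SII is exact once $k$ reaches the depth. We make no claim about how often fitted models approach the bounds. The invisible ensembles have exponentially many leaves, and we do not know whether $\lambda^*$ is also the threshold for single trees. We also leave open whether $R_k(\lambda^*)$ tends to zero. The lower bounds limit the information in SII scores and do not apply to methods that inspect the trees in other ways.

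## 6 Conclusion and Future Work

We determined the accuracy that SII scores of a given order can provide for tree ensembles. Raising the order of n-SII guarantees convergence exactly when the disagreement is below $\pi$. A better aggregation extends this range to $\lambda^*\approx7.808$, and none extends it beyond $\lambda^*$. Future work could measure the disagreement of fitted ensembles and derive the corresponding thresholds for other interaction indices from the tree diagram.

## A Proofs

Throughout, the constants $c,C,C_1,\dots$ are positive and do not depend on $k$, $s$ or the ensemble.

### A.1 Proof of Proposition 1

Since $\beta=e^\tau\alpha$, we have $\beta^2-\alpha^2=2\tau\alpha$. The disk with parameter $\tau$ is therefore
$$|u|^2\le2\alpha(\tau)(\operatorname{Re}u+\tau).\tag{4}$$

**(a)** The functions $\alpha,\beta$ are continuous and tend to zero, and $\beta>\alpha$ for $\tau>0$. Hence $K$ is compact and has $0$ in its interior. Symmetry is clear. Moreover, $\alpha+\beta=2\tau/(e^\tau-1)\le2$ and $\alpha-\beta\ge-1$, so $K$ lies in $\{|u|\le2\}$ and omits $-2$.

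For convexity, write $\beta'=-X/\sinh^2\tau$ and $\alpha'=-Y/\sinh^2\tau$, where
$$X=\tau\cosh\tau-\sinh\tau,\qquad Y=\tau-\tfrac12(1-e^{-2\tau}).$$
We have $X(0)=Y(0)=0$, and for $\tau>0$ we have $Y'>0$ and $X'/Y'=\tau e^\tau/2$, which is increasing. Hence $d\beta/d\alpha=X/Y$ increases with $\tau$. As $\alpha$ decreases with $\tau$, the radius is a concave function of the center. A convex combination of two of the disks thus lies in the disk of the family with the same center.

**(b)** By (4) with $y=2\tau$, we have $2\pi\mathrm i/\lambda\in K$ exactly when $(2\pi/\lambda)^2\le\max_{y>0}y^2/(e^y-1)$.

**(c)** Write $|1+\sigma|+|\sigma|=e^\tau$ with $\tau\ge0$. The case $\tau=0$ follows from $H\ge0$. Otherwise, squaring $|1+\sigma|=e^\tau-|\sigma|$ gives $2\operatorname{Re}\sigma+2e^\tau|\sigma|=e^{2\tau}-1$. Equivalently,
$$\tau=\alpha(\tau)\operatorname{Re}\sigma+\beta(\tau)|\sigma|.$$
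The right side is the maximum of $\operatorname{Re}(u\sigma)$ over one of the disks, so it is at most $H(\sigma)$.

**(d)** The set $\{1-\zeta:|\zeta|\le1\}$ is closed under multiplication by numbers in $[0,1]$. It therefore suffices to treat $u\in\partial K$. Such a point satisfies (4) for some $\tau$, and satisfies it strictly for none. This $\tau$ thus maximizes the right side of (4) and gives equality.

If $\tau=0$, then $|u-1|=1$, and we take $\xi=1$. Otherwise, put $E=e^{-2\tau}$. Then $\alpha=2\tau E/(1-E)$ and $\alpha'/\alpha=-2Y/(\tau(1-E))$. Stationarity and equality in (4) give
$$\operatorname{Re}u+\tau=\frac{\tau(1-E)}{2Y},\qquad|u|^2=\frac{2\tau^2E}{Y}.$$
Since $2Y=2\tau-1+E$, the first identity reads $Y\operatorname{Re}u/\tau=1-E-\tau$. For $\xi:=E+Yu/\tau$, we obtain
$$\operatorname{Re}\xi=1-\tau,\qquad|\xi|^2=E^2+2E(1-E-\tau)+2EY=E,$$
$$2\operatorname{Re}(u\bar\xi)=\frac{2\tau E}{Y}(1-E-\tau)+4\tau E=|u|^2.$$
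The first line gives $|\xi|<1$ and $|\xi e^{1-\xi}|=1$. The second gives $|\xi-u|=|\xi|$, so $\zeta:=1-u/\xi$ has modulus one. ∎

### A.2 Proof of Proposition 2

By the triangle inequality, it suffices to treat one tree with values in $[-1,1]$. We use induction on the number of nodes, for all $\lambda\ge0$. The claim is immediate for a single leaf. Let the root split on feature $j$, and let $\delta$ be its value in Definition 3.

We first remove $j$ from the tree. Assign the interval $[0,1)$ to the root. At a split on $j$, divide the current interval in proportion to the edge weights, and give the left part to the child chosen by $x$. At any other split, pass the whole interval to both children. Leaf $v$ then receives a half-open interval of length $W_{j,v}$.

For $\omega\in[0,1)$, keep the nodes whose interval contains $\omega$. Every remaining split on $j$ has exactly one child and can be contracted. Let $F^\omega$ be the multilinear polynomial of the resulting tree. This tree does not use $j$. Its disagreement is at most $\lambda-\delta$, because the root is removed and every other $\delta_\nu$ can only decrease.

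Let $F^+$ be $F$ with $z_j=1$, which is obtained by following $x$ at every split on $j$. Each leaf with $\chi_{j,v}=1$ has interval $[0,W_{j,v})\supseteq[0,1-\delta)$. Hence $F^\omega=F^+$ for $\omega<1-\delta$. By the interval lengths, $\int_0^1F^\omega d\omega$ is $F$ with $z_j=0$. Writing $F^-$ for the average of $F^\omega$ over $[1-\delta,1)$, we conclude that
$$F=\big(1+\delta(z_j-1)\big)F^+-\delta(z_j-1)F^-.$$

Put $\sigma=t-1$. If $j\notin S$, then $F_S=(1+\delta\sigma)F_S^+-\delta\sigma F_S^-$. If $j\in S$, then $F_S=\delta(F^+_{S\setminus\{j\}}-F^-_{S\setminus\{j\}})$. The induction hypothesis bounds $\sum_{|S|=s}|F_S(t)|$ by
$$e^{(\lambda-\delta)H(\sigma)}\left[\big(|1+\delta\sigma|+|\delta\sigma|\big)\frac{(2\lambda-2\delta)^s}{s!}+2\delta\frac{(2\lambda-2\delta)^{s-1}}{(s-1)!}\right],$$
where the last term is absent for $s=0$. By Proposition 1(c), $H\ge0$ and the binomial theorem, this is at most $e^{\lambda H(\sigma)}(2\lambda)^s/s!$.

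For $t\in[0,1]$, we have $|1+\delta\sigma|+|\delta\sigma|=1$, and the same induction works without the exponential. The last claim follows from (1). ∎

### A.3 Proof of Proposition 3

We work with $D\ge\max(k,\lambda)$ features and write $y=1-t$. For a real polynomial $P$ of degree at most $D$, let $\|P\|$ be the infimum of the sizes of ensembles with diagonal $P$ whose trees have depth at most $D$ and disagreement at most $\lambda$. For complex $P$, let $\|P\|:=\sup_{|\omega|=1}\|\operatorname{Re}(\omega P)\|$. This is a seminorm. The constants below do not depend on $D$.

**Two Families of Trees.** Consider a chain of $r\le D$ splits on distinct features, in which the edges not taken by $x$ have weight $\delta=1/(2+r/\lambda)$. Give value one to the leaf reached through all $r$ of these edges, and zero to the others. The disagreement is $r\delta\le\lambda$, and the diagonal is $(\delta y)^r$. Thus
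$$\|y^r/r!\|\le(2+r/\lambda)^r/r!\le e^{2\lambda}(e/\lambda)^r.\tag{5}$$

Next, let $|\zeta|\le1$, $a=\lambda(1-\zeta)$ and $P_{a,d}:=(1-ay/d)^d$, with $P_{a,0}:=1$. For $d>\lambda$, take the complete tree on $d$ features in which the edges not taken by $x$ have weight $\lambda/d$. Give value $\operatorname{Re}(\omega\zeta^J)$ to each leaf reached through $J$ such edges. Its diagonal is $\operatorname{Re}(\omega P_{a,d})$, so $\|P_{a,d}\|\le1$ for $\lambda<d\le D$. For $d\le\lambda$, (5) gives $\|P_{a,d}\|\le C$.

For $d>\lambda$ and $y\in[0,1]$, the number $1-ay/d$ is a convex combination of $1$ and $\zeta$. Hence $|P_{a,d}^{(s)}|\le(2\lambda)^s$ on $[0,1]$.

**Expanding an Exponential.** Lagrange inversion gives, for $\xi$ near zero (Pólya and Szegő 1972, Part III),
$$\frac{e^{\sigma\xi}}{1-\xi}=\sum_{d\ge0}\frac{(d+\sigma)^d}{d!}(\xi e^{-\xi})^d.$$
The series converges locally uniformly where $|\xi e^{1-\xi}|<1$.

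By Proposition 1(d), each $u\in\theta\lambda K$ can be written as $a\xi$, where $a$ is as above, $\xi=\theta\xi_0$, $|\xi_0|\le1$ and $|\xi_0e^{1-\xi_0}|\le1$. Then
$$|\xi e^{1-\xi}|\le\theta e^{(1-\theta)\operatorname{Re}\xi_0}\le\theta e^{1-\theta}=:\gamma<1.$$
The same bound holds along the segment from $0$ to $\xi$, so the identity extends to $\xi$ by analytic continuation. Taking $\sigma=-ay$ and using $d^d/d!\le e^d$, we find
$$e^{-uy}=\sum_{d\ge0}\kappa_dP_{a,d},\qquad\kappa_d=(1-\xi)\frac{d^d}{d!}(\xi e^{-\xi})^d,\qquad|\kappa_d|\le2\gamma^d.$$

**Truncation and Correction.** Replace $\mu$ by a finitely supported measure on $\theta\lambda K$ of total variation at most $M$. By uniform continuity, this can be done so that $G',\dots,G^{(k)}$ change by at most $\gamma^D$ on $[0,1]$. Expand each exponential and discard the terms with $d>D$. The resulting polynomial $P$ satisfies
$$\|P\|\le C_1,\qquad\max_{[0,1]}|P^{(s)}-G^{(s)}|\le C_1^k\gamma^D\quad(1\le s\le k).$$
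In particular, $\epsilon_s:=\int_0^1P^{(s)}dt$ has modulus at most $C_1^k\gamma^D$. Put
$$Q:=P-\sum_{s=1}^k\epsilon_sB_s(t)/s!.$$
Since $\int_0^1B_s^{(r)}(t)\,dt/s!=\mathbf 1(r=s)$, we have $\int_0^1Q^{(s)}dt=0$ for $1\le s\le k$.

Moreover,
$$\frac{B_s(t)}{s!}=(-1)^s\sum_{r\le s}\frac{B_{s-r}}{(s-r)!}\,\frac{y^r}{r!},\qquad|B_r|\le r!.$$
By (5) and $B_s'(0)=sB_{s-1}$, both $\|Q-P\|$ and $|Q'(0)-G'(0)|$ are at most $C_2^k\gamma^D$. For $D=Ck$ with a sufficiently large integer $C$, this is at most $\eta^k$.

Choose $|\omega|=1$ with $\omega Q'(0)=|Q'(0)|$. Then $\operatorname{Re}(\omega Q)/(C_1+2)$ is the diagonal of an ensemble in $\mathcal E_\lambda$. Average this ensemble over all permutations of the features. This preserves the diagonal and makes $I(S)$ depend only on $s$. By (1),
$$s!\binom Ds I(S)=\int_0^1F_\emptyset^{(s)}dt=0\quad(1\le s\le k),\qquad\sum_jm(\{j\})=\frac{|Q'(0)|}{C_1+2}.$$
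All SVs vanish, so $f(N)=f(\emptyset)$. The ensemble $(f-f(\emptyset))/2$ has the required properties. ∎

### A.4 Proof of Theorem 1

Repeated integration by parts gives the Euler–Maclaurin formula: for a polynomial $g$ and $r\ge1$,
$$g(0)=\sum_{l=0}^r\frac{B_l}{l!}\int_0^1g^{(l)}dt-\frac1{r!}\int_0^1B_r(1-t)\,g^{(r)}(t)\,dt.$$
We use three standard consequences of the Fourier series of $B_r(t)$ on $[0,1]$. First, $|B_r(t)|/r!\le4(2\pi)^{-r}$. Second, for even $p\ge2$, the function $B_p-B_p(1-t)$ has constant sign and integral $B_p$. Third, $|B_p|/p!\ge2(2\pi)^{-p}$ for such $p$.

**Upper Bound.** Let $1\le s<k$ and $r=k-s$. By (1) and Proposition 2, for $t\in[0,1]$,
$$\sum_{|S|=s}|F_S^{(r)}(t)|\le r!\binom ks\frac{(2\lambda)^k}{k!}=\frac{(2\lambda)^k}{s!}.$$
Applying the formula to $g=F_S$ yields
$$\sum_{|S|=s}|I_k(S)-m(S)|\le4\Big(\frac\lambda\pi\Big)^k\frac{(2\pi)^s}{s!}.\tag{6}$$
For $s=k$, (6) follows directly from Proposition 2. The orders $s>k$ contribute at most
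$$e^{2\lambda}(2\lambda)^k/k!\le e^{2\lambda}e^{2\pi}(\lambda/\pi)^k.$$
Summing over $s$ proves the bound.

**Lower Bound.** The parity tree has diagonal $G(t)=(1-2\lambda(1-t)/d)^d$, and $\sum_jF_{\{j\}}=G'$. If $k$ is odd, then $B_k=0$, so the sum defining $I_k(\{j\})$ can always be extended to $r=p-1$. Applying the formula to $g=G'$ with $r=p$ gives
$$\sum_j\big(m(\{j\})-I_k(\{j\})\big)=\frac1{p!}\int_0^1\big(B_p-B_p(1-t)\big)\,G^{(p+1)}(t)\,dt.$$
On $[0,1]$,
$$G^{(p+1)}(t)\ge\big(2\lambda(1-p/d)\big)^{p+1}(1-2\lambda/d)^d.$$
The second and third facts now give (2). Letting $d\to\infty$ yields the lower bound $4\pi e^{-2\lambda}(\lambda/\pi)^{p+1}$ on the supremum. ∎

### A.5 Proof of Theorem 2

If $f$ is $k$-invisible, every aggregation of order $k$ returns the same scores for $f$ and $-f$. By the triangle inequality,
$$R_k(\lambda)\ge\sum_j|m(\{j\})|\quad\text{for every $k$-invisible }f\in\mathcal E_\lambda.\tag{7}$$

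**Part (a).** Let $\theta=\lambda^*/\lambda<1$. By Proposition 1(b), $2\pi\mathrm i\in\theta\lambda K$. The function $G(t)=e^{2\pi\mathrm i(t-1)}$ satisfies $\int_0^1G^{(s)}dt=0$ for all $s$, and $|G'(0)|=2\pi$. Proposition 3 with $\eta=1/2$, together with (7), proves the claim.

**Part (b), Upper Bound.** The poles of $\varphi$ are $2\pi\mathrm il$ for nonzero integers $l$. They lie outside $\lambda K$ and satisfy $|\Phi(2\pi\mathrm il/\lambda)|\ge1/\rho(\lambda)$. This follows from the symmetry of $K$, the inclusion $K/|l|\subseteq K$, and the monotonicity of the Green function $\log|\Phi|$ in its domain.

Fix $1<b<\rho_1/\rho(\lambda)$, and let $\Gamma$ be the curve $|\Phi(u/\lambda)|=b$. We use the Bernstein–Walsh theorem (Ransford 1995, Section 6.3). For a closed Jordan region $L$ with exterior conformal map $\Psi$, it states that a function holomorphic on $L\cup\{|\Psi|<R\}$ can be approximated uniformly on $L$ by polynomials of degree at most $r$ with error $O(R_1^{-r})$, for every $1<R_1<R$. Applied to the region bounded by $\Gamma$, it gives polynomials $p_r$ of degree at most $r$ with
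$$\max_\Gamma|\varphi-p_r|\le C\rho_1^r.$$
By symmetry, we may take their coefficients to be real. Enlarging $C$, we may also take $p_0=1$.

Define
$$A(S):=\int_0^1p_{k-s}\Big(\frac d{dt}\Big)F_S(t)\,dt\qquad(2\le s\le k).$$
Set $A(S)=0$ for $s>k$, and define the singleton scores by (3). By (1), this is a linear, symmetric aggregation of order $k$ that equals the SII at order $k$.

Fix $2\le s\le k$, and consider the vector of polynomials $g(\sigma)=(F_S(1+\sigma))_{|S|=s}$. Its Borel transform $\hat g(u)=\sum_rg^{(r)}(0)u^{-r-1}$ satisfies
$$g(\sigma)=\frac1{2\pi\mathrm i}\oint_\Gamma\hat g(u)e^{u\sigma}du,\qquad\hat g(u)=\omega\int_0^\infty g(\omega y)e^{-u\omega y}dy,$$
where the second identity holds whenever $|\omega|=1$ and $\operatorname{Re}(u\omega)>0$.

Let $\Delta>0$ be the distance from $\Gamma$ to $\lambda K$. By convexity, for each $u\in\Gamma$ there is a unit $\omega$ with $\operatorname{Re}(u\omega)\ge\lambda H(\omega)+\Delta$. Proposition 2 then gives $\|\hat g(u)\|_1\le(2\lambda)^s/(\Delta\,s!)$. The first identity yields
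$$\big(m(S)-A(S)\big)_{|S|=s}=\frac1{2\pi\mathrm i}\oint_\Gamma\hat g(u)\,\frac{1-e^{-u}}u\,\big(\varphi(u)-p_{k-s}(u)\big)\,du.$$

The error at order $s$ is therefore at most $C\rho_1^{k-s}(2\lambda)^s/s!$. By Proposition 2, the same bound holds for $s>k$. The orders $s\ge2$ thus contribute at most $Ce^{2\lambda/\rho_1}\rho_1^k$. Since $m$ also satisfies (3), the singletons contribute no more than this. Hence $R_k(\lambda)=O(\rho_1^k)$.

**Part (b), Lower Bound.** Fix $\lambda_0<\lambda$ and $\theta\in(\lambda_0/\lambda,1)$. Put $\Psi(u)=\Phi(u/\lambda_0)$ and $\rho_0=\rho(\lambda_0)$. Since $\lambda_0K$ lies in the interior of $\theta\lambda K$, some level curve $\Gamma_0=\{|\Psi|=b_0\}$ with $b_0>1$ lies in $\theta\lambda K$. It encloses no pole of $\varphi$.

Choose a polynomial $q$ with $q(2\pi\mathrm i)=1$ that vanishes at all other poles of $\varphi$ in $\{|\Psi|\le2/\rho_0\}$. With $k'=k+\deg q+2$, define
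$$G(t):=\frac1{2\pi\mathrm i}\oint_{\Gamma_0}e^{ut}\varphi(u)\,q(u)\,\Psi(u)^{-k'}du.$$
Because $|\Psi|>1$ on $\Gamma_0$, this has the form required in Proposition 3, with $M$ independent of $k$. For $s\le k$,
$$\int_0^1G^{(s)}dt=\frac1{2\pi\mathrm i}\oint_{\Gamma_0}u^sq(u)\Psi(u)^{-k'}du=0,$$
since the integrand is holomorphic outside $\Gamma_0$ and is $O(|u|^{-2})$ at infinity.

To estimate $G'(0)$, move the contour to $|\Psi|=2/\rho_0$. The only pole crossed is $2\pi\mathrm i$, and its residue has modulus $4\pi^2\rho_0^{k'}$. The remaining integral is $O((\rho_0/2)^{k'})$. Thus $|G'(0)|\ge c\rho_0^k$ for large $k$. Proposition 3 with $\eta=\rho_0/2$, together with (7), gives
$$\liminf_{k\to\infty}R_k(\lambda)^{1/k}\ge\rho(\lambda_0).$$
Letting $\lambda_0\uparrow\lambda$ proves that the limit equals $\rho(\lambda)$.

**Comparison with n-SII.** We have $\rho(\lambda)<1$ by definition, which settles the case $\lambda\ge\pi$. The function $\log|\Phi(u)|-\log(|u|/2)$ is harmonic on $|u|>2$, including at infinity. By Proposition 1(a), its boundary values are nonnegative, and positive near $-2$. It is therefore positive throughout. For $\lambda<\pi$, evaluating it at $2\pi\mathrm i/\lambda$ gives $\rho(\lambda)<\lambda/\pi$. ∎
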